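# Direction control of bilinear systems in $R^3$ by great circles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sufficient conditions of Choque and Marenitch for controllability of a three-dimensional bilinear system projected on the sphere. The conditions are taken in their geometric form, with misprints corrected. We show that under these conditions the closure of every positive orbit contains a great circle, while the interior of every negative orbit meets all great circles. The rank condition is retained, but openness of the set of control vectors and general position of the eigenvectors are not needed.

## Introduction and Statement of Results

A bilinear control system in $R^n$ has the form

$$\dot x=A(u)x,\qquad A(u)=A+u^1B_1+\dots+u^dB_d,\qquad u\in U\subset R^d. \tag{$\Sigma$}$$

The direction $q=x/\|x\|$ of a non-zero solution obeys the **projected system**

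$$\dot q=V(q,u)=A(u)q-(A(u)q,q)\,q \tag{$\Sigma^{pr}$}$$

on the unit sphere. This system is **controllable** if any point of the sphere can be steered to any other. For its role in the controllability of $\Sigma$ see [CK], and for the case $n=2$ see [BGRS].

For $n=3$, Choque and Marenitch [CM, Theorems A–C] obtained sufficient conditions in terms of finitely many matrices $A(u_k)$. They make four standing assumptions:

- **CC1.** At every $q$, two of the vectors $V(q,u)$ are linearly independent.
- **CC2.** The vectors $V(q,u)$ form an open subset of $TS^2$.
- **CC3.** Each $A(u_k)$ has distinct eigenvalues.
- **CC4.** The eigenvectors of the $A(u_k)$ are in general position.

By a recursion over saddle separatrices they attach an open set $CO^2(q)$ to a point $q$. Their main result, Theorem A, gives controllability when both sources of one of the flows lie in the sets $CO^2$ of both its sinks. Theorems B and C treat complex eigenvalues. Their proof follows reachability through the recursion, builds a closed trajectory through every point, and applies the closed orbit criterion of [M], which they reprove by perturbation and covering arguments.

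Our aim is a simpler proof of all three theorems. We establish one criterion, Theorem 1, whose hypotheses are that orbits have interior points, a condition CC$^+$, and its time reversal CC$^-$. Condition CC$^+$ puts a great circle in the closure of every positive orbit. Condition CC$^-$ makes the interior of every negative orbit meet every great circle. Hence the two orbits intersect.

Theorems A–C are special cases. There is no induction along the recursion and no closed orbit criterion. Conditions CC2 and CC4 are not used, and one of the four incidences required in Theorem A suffices.

Several ingredients come from earlier work. The separation condition in CC$^+$, the passage near a saddle, and the intersection of two invariant cycles behind Theorem C appear in [CM]. The passage near a saddle is a linear case of the inclination lemma [PDM]. The final step, from the closure of an orbit to the orbit itself, is standard [AS, Chapter 8]. The closest general results relate non-controllability to invariant cones through the flag type of a semigroup in $SL(n,R)$ [RSS], [CCSV]. In that theory, projective lines inside invariant control sets occur in [CCSV, Lemma 8], and non-contractible spheres inside them are used to prove controllability in [SS]. Our proof does not rely on that theory or on any lemma of [CM].

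## 1. Bilinear systems in $R^3$. Invariant sets and dynamics

The set $U$ is arbitrary, and piecewise constant controls will suffice. Write $[x]=x/\|x\|$, and let $P^t_u(q)=[e^{tA(u)}q]$ be the flow on $S^2$ of a constant control $u$. The positive orbit $\mathcal O^+(q)$ consists of the images of $q$ under finite compositions of maps $P_u^t$ with $t\ge0$. The negative orbit $\mathcal O^-(p)$ consists of all $q$ with $p\in\mathcal O^+(q)$. It is the positive orbit of $p$ for the **reversed system**, whose matrices are $-A(u)$.

Call $X\subset S^2$ **invariant** if $P_u^t(X)\subset X$ for all $u\in U$ and $t\geq 0$. Positive orbits are invariant, as are unions and intersections of invariant sets. The maps $P^t_u$ are homeomorphisms commuting with $q\mapsto -q$. So if $X$ is invariant, then its closure $\overline X$, its interior and $-X$ are invariant too.

Fix parameters $u_1,\dots,u_N\in U$ and put $P_k^t=P^t_{u_k}$. We use two kinds of indices $k$ and ignore any others.

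**Real indices.** Here $A(u_k)$ has real eigenvalues $\lambda^k_1<\lambda^k_2<\lambda^k_3$, with unit eigenvectors $E^k_1,E^k_2,E^k_3$. Let $x_k^1,x_k^2,x_k^3$ be the linear coordinates in this basis, and let $C^k_i$ be the great circle $x_k^i=0$. For $q\notin C_i^k$ put

$$E_i^k(q)=\operatorname{sign}(x_k^i(q))\,E_i^k .$$

The map $e^{tA(u_k)}$ multiplies $x_k^i$ by $e^{\lambda_i^kt}$. Therefore, as $t\to+\infty$,

$$P_k^t(q)\to E_3^k(q)\quad (q\notin C^k_3),\qquad\quad P_k^{-t}(q)\to E_1^k(q)\quad(q\notin C^k_1). \tag{1}$$

The points $\pm E^k_1$, $\pm E_2^k$ and $\pm E_3^k$ are called **sources**, **saddles** and **sinks**, respectively.

**Complex indices.** Here the eigenvalues are $\lambda\in R$ and $\alpha\pm i\beta$, with $\beta\ne0$ and $\lambda\neq\alpha$. In suitable real-linear coordinates $(y,z)\in R\times\mathbb C$,

$$P_k^t[y,z]=[e^{(\lambda-\alpha)t}y,\ e^{i\beta t}z]. \tag{2}$$

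Let $E^k=[1,0]$, and let $C^k$ be the great circle $y=0$.

- If $\lambda>\alpha$, every trajectory outside $C^k$ tends to $E^k$ or $-E^k$. These points are **sinks**, and $C^k$ is a **repelling cycle**.
- If $\lambda<\alpha$, every trajectory other than $\pm E^k$ accumulates at all points of $C^k$ as $t\to+\infty$. The points $\pm E^k$ are **sources**, and $C^k$ is an **attracting cycle**.

For either kind of index, a pair of sinks attracts all points outside one great circle.

## 2. Controllability conditions

Our basic assumption is accessibility.

**CC0. All positive and negative orbits have non-empty interior.**

This follows from CC1. Indeed, if $V(q,u)$ and $V(q,v)$ are independent, then $(t,\tau)\mapsto P_u^tP_v^\tau(q)$ is a diffeomorphism near $(0,0)$. Small $t,\tau>0$ give an open subset of $\mathcal O^+(q)$, and small $t,\tau<0$ give an open subset of $\mathcal O^-(q)$.

Under CC0, *every non-empty invariant set has non-empty interior*, since it contains a positive orbit.

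A great circle **separates** two points if they lie in opposite open half-spheres bounded by it. For $i=1,3$, let $W_i$ be the set of points $q$ for which there are real indices $j,k$ such that $q\notin C_i^k$ and $C_i^j$ separates $q$ from $E_i^k(q)$. In coordinates,

$$W_i=\bigcup_{j,k}\ \{q\in S^2:\ x_k^i(q)\,x_j^i(q)\,x_j^i(E_i^k)<0\}. \tag{3}$$

Thus $W_i$ is open and $W_i=-W_i$. The two remaining conditions concern the flows $P_1^t,\dots,P_N^t$.

**CC$^+$. Some sink lies in $W_3$, or there is an attracting cycle.**

**CC$^-$. Some source lies in $W_1$, or there is a repelling cycle.**

Reversing the system preserves CC0. It interchanges sinks with sources, $W_3$ with $W_1$, and attracting cycles with repelling ones. So CC$^-$ is exactly CC$^+$ for the reversed system.

## 3. Great circles. The controllability criterion

**Lemma 1.** *Assume CC0 and CC$^+$, and let $X$ be a non-empty open invariant set. Then*

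*(a) $\overline X$ contains two antipodal points;*

*(b) $X$ meets every great circle.*

*Proof.* The union of the positive orbits of the points of an open disc in $X$ is open, invariant and path connected. Replacing $X$ by this subset, we may assume that $X$ is connected.

(a) If there is an attracting cycle, then $\overline X$ contains it by (2).

Otherwise $W_3$ contains a pair of sinks. Since $X$ is open, one of its points is attracted to one of these sinks. The trajectory of that point stays in $X$ and enters the open set $W_3$. So there is a point $q\in X\cap W_3$.

Choose $j,k$ such that $C_3^j$ separates $q$ from $E_3^k(q)$. By (1), for large $t$ the points $q$ and $P_k^t(q)$ of $X$ lie on opposite sides of $C_3^j$. Under the flow of index $j$, one of them tends to $E_3^j$ and the other to $-E_3^j$. Both limits belong to $\overline X$.

(b) By (a), the invariant set $\overline X\cap(-\overline X)$ is non-empty, so it has interior points. Given a great circle $C$, it therefore contains a point $z\notin C$. Both $z$ and $-z$ belong to $\overline X$, so $X$ has points on both sides of $C$. Being connected, $X$ meets $C$. ∎

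**Lemma 2.** *Assume CC0 and CC$^+$. Then the closure $F$ of any positive orbit contains a great circle.*

*Proof.* The interior of $F$ is non-empty and invariant. If there is an attracting cycle, $F$ contains it by (2).

Otherwise $W_3\neq\emptyset$, so there is a real index $k$. We use its coordinates and write $\lambda_i=\lambda_i^k$. By Lemma 1(a), the invariant set $F\cap(-F)$ is non-empty. Hence its interior $X$ is non-empty, and $X$ meets $C_3^k$ by Lemma 1(b). Since $X$ is open and $X=-X$, it contains a point of the form $[a,1,0]$.

Fix $c\in R$. For large $t$, the point $[a,1,ce^{(\lambda_2-\lambda_3)t}]$ lies in $X$. So does its image

$$P_k^t[a,1,ce^{(\lambda_2-\lambda_3)t}]=[ae^{(\lambda_1-\lambda_2)t},1,c],$$

which tends to $[0,1,c]$ as $t\to+\infty$. Thus $\overline X$ contains all the points $\pm[0,1,c]$. They are dense in $C_1^k$, so $C_1^k\subset\overline X\subset F$. ∎

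**Theorem 1.** *If CC0, CC$^+$ and CC$^-$ hold, then $\Sigma^{pr}$ is controllable on $S^2$.*

*Proof.* Let $q,p\in S^2$. By Lemma 2, the closure of $\mathcal O^+(q)$ contains a great circle. By Lemma 1(b) for the reversed system, the interior of $\mathcal O^-(p)$ meets this circle. An open set that meets the closure of $\mathcal O^+(q)$ meets $\mathcal O^+(q)$ itself. So $\mathcal O^+(q)\cap\mathcal O^-(p)\ne\emptyset$, and $q$ can be steered to $p$. ∎

## 4. Finite subsystems. Real eigenvalues

It remains to compare our conditions with those of [CM], and we first recall their construction. For a real index $k$, the circles $C^k_1,C^k_2,C^k_3$ divide the sphere into eight open triangles. The triangle containing $p$ has source vertex $E^k_1(p)$, saddle vertex $E^k_2(p)$ and sink vertex $E^k_3(p)$.

Given $q$, one builds a set of saddles $CO^1(q)$ and an open set $CO^2(q)$. Both start empty and grow by finitely many steps of two types, involving real indices only.

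**First type step.** Suppose that $q$ lies in an open triangle of index $k$, and that $C_3^j$ separates $q$ from its sink vertex. Then a saddle of index $j$ is added to $CO^1(q)$.

**Second type step.** Suppose that a saddle of index $j$ in $CO^1(q)$ lies in a triangle $\Delta$ of index $l$. Its outgoing separatrices form a half of the circle $C^j_1$. Suppose that this half-circle crosses $\Delta$ in a chord, with $C_1^j$ separating one vertex of $\Delta$ from the other two. The chord divides $\Delta$ into two open pieces, and one of them is added to $CO^2(q)$:

- if the separated vertex is the source, the piece away from that vertex;
- if it is the saddle or the sink, the piece adjacent to that vertex.

If the separated vertex is not the sink, the saddle vertex of $\Delta$ is also added to $CO^1(q)$.

This is the construction as described in words in [CM, Section 4]. In the formulas there, (20)–(25) print $C^j_3$ for the circle $C_1^j$ carrying the chord, and the inequalities in (15) are reversed.

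**Lemma 3.** *We have $CO^2(q)\subset W_1$. If $CO^2(q)\neq\emptyset$, then $q\in W_3$.*

*Proof.* In each case of a second type step, $C_1^j$ separates every added point $p$ from the source vertex $E_1^l(p)$ of $\Delta$. Hence $p\in W_1$.

Since $CO^1(q)$ starts empty, the construction can begin only with a first type step. The hypothesis of that step gives $q\in W_3$. ∎

Theorem A of [CM] assumes CC1–CC4, and that both points $\pm E_1^s$ belong to both sets $CO^2(\pm E_3^s)$. It is contained in the following statement.

**Theorem A.** *Let $\Sigma^{pr}$ satisfy CC1, or only CC0. If $E^s_1\in CO^2(E_3^s)$ for some real index $s$, then $\Sigma^{pr}$ is controllable.*

*Proof.* By Lemma 3, the sink $E_3^s$ lies in $W_3$ and the source $E_1^s$ lies in $W_1$. Apply Theorem 1. ∎

## 5. Finite subsystems. Complex eigenvalues

We state the last two theorems in terms of attracting and repelling cycles, as in [CM, Lemma 5]. The eigenvalue inequalities (27) and (28) that label these two cases in [CM] have to be interchanged, as (2) shows. This correction affects the wording of Theorem B, but not that of Theorem C.

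**Theorem B.** *Let $\Sigma^{pr}$ satisfy CC1, or only CC0. Let $j$ be a complex index and $s$ a real index. Suppose that either*

1. *$C^j$ is attracting and $E^j\in CO^2(E_3^s)$, or*
2. *$C^j$ is repelling and meets $CO^2(E_3^s)$.*

*Then $\Sigma^{pr}$ is controllable.*

*Proof.* In both cases $CO^2(E_3^s)$ is non-empty. So $E_3^s\in W_3$ by Lemma 3, and CC$^+$ holds. In the first case the source $E^j$ lies in $W_1$, and in the second there is a repelling cycle. So CC$^-$ holds as well, and Theorem 1 applies. ∎

**Theorem C.** *Let $\Sigma^{pr}$ satisfy CC1, or only CC0. If one complex index has an attracting cycle and another has a repelling cycle, then $\Sigma^{pr}$ is controllable.*

*Proof.* The two cycles give CC$^+$ and CC$^-$, and Theorem 1 applies. ∎

**Remark.** Krener's theorem [K] says that orbits have non-empty interior whenever the Lie algebra generated by the vector fields spans every tangent space. So this weaker rank condition may replace CC1 throughout. If the $N$ fields $V(\cdot,u_k)$ already satisfy it, we may take $U=\{u_1,\dots,u_N\}$. Each theorem above then gives controllability with these $N$ control values alone, which is called completeness in [CM].
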